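\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A Short Proof of the Cost--Delay Tradeoff\\ in Wireless Computing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless computing network carries information flows through a chain of service functions hosted at its nodes. Feng, Llorca, Tulino and Molisch proposed a dynamic control algorithm for such networks. Their main theorem says that, with probability one, its average cost is within $O(1/V)$ of the minimum and its average backlog is $O(V)$. We give a short, self-contained proof, for finite-state Markov channels with a unique stationary distribution and i.i.d.\ arrivals whose rates are interior to the capacity region. The proof uses no stationary comparison policy, no multi-slot drift and no higher-moment estimates. It needs two moments of the arrivals instead of four, and it also yields the capacity region. For i.i.d.\ channels we recover the original constant. For channels with memory the constant has one more term, and an example shows that some such term is necessary. The example also shows that the original formula for the minimum cost must be corrected to respect delayed channel knowledge.
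\end{abstract}

\section{Introduction}

Services such as real-time sensor analysis and augmented reality require data to be processed on its way to the user. When the processors sit in wireless devices, a controller must decide jointly where to compute, what to broadcast, and which receiver should carry each piece of information onward. It must commit its resources before it knows the current channel state.

Feng, Llorca, Tulino and Molisch treated the wireline version of this problem in \cite{cloud} and the wireless version in \cite{FLTM}. Their dynamic wireless computing network control (DWCNC) algorithm builds on the Lyapunov drift-plus-penalty method \cite{Neelybook} and on diversity backpressure routing \cite{DIVBAR}. The main result, \cite[Theorem 2]{FLTM}, is an almost sure $[O(1/V),O(V)]$ tradeoff between cost and backlog, where $V$ is a control parameter. The benchmark includes policies that route several copies of the same information.

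The argument in \cite{FLTM} has three stages. First, a stationary randomized policy is extracted from an arbitrary stabilizing policy, by counting the operations performed on delivered information and passing to a subsequence. Second, the drift of DWCNC is compared with that of this policy. Third, a theorem of Neely \cite{Neely1} turns the drift bound into sample path bounds. That theorem assumes fourth moments, and its proof passes through a bound on the time-averaged third moment of the backlog.

Channel memory calls for a further stage, because the mean service given the previous channel state differs from the stationary mean. For general networks with bounded arrivals, Huang and Neely \cite{HN} handle this by a drift analysis over renewal frames, combined with a stationary policy characterization and a strong duality theorem. Their bounds hold in expectation.

In this paper we work with a single function: the maximum weight that DWCNC computes in each slot. We make the following contributions.
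\begin{enumerate}
\item We bound the cost of every stabilizing policy from below by fixing a price for each queue and valuing each piece of information at its \emph{cheapest copy}. This replaces the counting argument and the stationary policy.
\item We take the backlogs as prices and obtain a one-slot inequality for DWCNC. One correction term in the Lyapunov function accounts for channel memory.
\item We pass to sample paths by comparing the martingale error with the \emph{accumulated backlog}, instead of with elapsed time. The negative drift then absorbs the error. This takes a few lines, needs only second moments, and replaces \cite{Neely1}.
\item We show that two formulas in \cite{FLTM} need repair. Its constant $B$ must depend on the channel memory. In its expression for the minimum cost, transmission decisions must depend on the previous channel state instead of the current one.
\end{enumerate}

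Several ingredients are borrowed. Writing the drift in terms of the dual function follows \cite{HN}. Correcting a Lyapunov function for correlated noise is the classical perturbed Lyapunov function method; see \cite{BK} for wireless scheduling, and \cite{HG,LXZ} for recent uses of the Poisson equation in drift arguments. That extra copies do not enlarge the capacity region goes back to \cite{DIVBAR}, and valuing a packet by its best holder is in the spirit of \cite{LT}. The results we use without proof are the strong laws for i.i.d.\ variables, finite Markov chains and martingales. Linear programming duality is used only to restate the capacity region in flow variables.

Section \ref{sec:model} fixes the model. Sections \ref{sec:cap}--\ref{sec:perf} state the capacity region, the algorithm and its performance. Section \ref{sec:ex} gives the example behind the two repairs, and Section \ref{sec:con} concludes. The proofs are in the appendices.

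\section{System Model}\label{sec:model}

We use the model of \cite{FLTM}, in lighter notation.

\subsection{Network and Service Model}

There are $N$ nodes, and a service is a chain of $M$ functions. Commodity $c=(d,m)$, $0\le m\le M$, is information for destination $d$ that has passed through the first $m$ functions. For $m<M$, processing one unit of $c$ takes $r_c>0$ operations and produces $\xi_c>0$ units of $c^+=(d,m+1)$.

Node $i$ has a queue $(i,c)$ for each commodity. The queues $(d,(d,M))$ are \emph{sinks}, where information leaves the network. Vectors are indexed by the other queues and are taken to be zero at the sinks. We write $\one$ for the all-ones vector, $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm.

\subsection{Computing and Wireless Transmission Model}

An \emph{action} $x$ specifies, for each node $i$, a processing level $k_i^\pr$ and a transmission level $k_i^\tr$ from finite sets. Level $0$ has zero rate. The action also specifies time shares $\theta_i^c\ge0$ for processing and $\chi_i^c\ge0$ for transmission, with $\sum_c\theta_i^c\le1$ and $\sum_c\chi_i^c\le1$, as in \cite[Appendix C]{FLTM}. Its cost is
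\[
h(x)=\sum_i\big(w^\pr_{i,k_i^\pr}+w^\tr_{i,k_i^\tr}\big)\in[0,h_{\max}].
\]
At processing level $k$, node $i$ can process up to $\theta_i^cR_{i,k}/r_c$ units of $c$.

The vector $S(t)$ of quantized channel states is a Markov chain on a finite set, with transition matrix $P$ and a unique stationary distribution $\pi$. Its initial state $S(-1)$ is arbitrary.

In state $s$, superposition coding splits the transmission of node $i$ at level $k$ into partitions $n=1,\dots,N-1$. Partition $n$ has rate $\rho_{i,k,n}(s)\ge0$ and is decoded exactly by the set $\Omega_{i,n}(s)$ of the $N-n$ best receivers. It carries up to $\chi_i^c\rho_{i,k,n}(s)$ units of $c$. Thus link $(i,j)$ has rate $R_{ij,k}(s)=\sum_{n:\,j\in\Omega_{i,n}(s)}\rho_{i,k,n}(s)$.

\subsection{Communication Protocol}

In slot $t$ a policy first chooses $x(t)$, at cost $h(t)=h(x(t))$. It then learns $S(t)$ and tells the receivers what to keep. Let $\F_t$ be the history up to and including the choice of $x(t)$. Given $\F_t$, the state $S(t)$ has law $P(S(t-1),\cdot)$.

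Policies may be randomized and may depend on the whole past. Information is arbitrarily divisible, and a piece of information may have several \emph{copies}, possibly at different stages of processing. A new copy arises only by transmitting or processing a copy that was present at the start of the slot. A piece is delivered when one of its copies reaches the sink. Any copy may be discarded, except the last copy of an undelivered piece.

\subsection{Queuing Model}

Let $Q_i^c(t)$ be the amount stored in queue $(i,c)$ at the start of slot $t$, with $Q(0)$ fixed. The exogenous arrival vectors $a(t)\ge0$ are i.i.d.\ with mean $\lambda$, and $a(t)$ is independent of $\F_t$. With $A_i(t)=\sum_ca_i^c(t)$, we assume
\[
\E\{A_i(t)^2\}\le A_{\max}^2 .
\]
This follows from the condition $\E\{A_i(t)^4\}\le A_{\max}^4$ of \cite{FLTM}. We allow arrivals at every non-sink queue, so that $\lambda+\epsilon\one$ is also a rate vector.

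A single-copy algorithm such as DWCNC assigns to the queues total outflows $\mu^\out(t)$ and total endogenous inflows $\mu^\inn(t)$. It pads with null data when a queue runs short. Entrywise,
\begin{equation}\label{eq:queue}
Q(t)-\mu^\out(t)\le Q(t+1)\le[Q(t)-\mu^\out(t)]^++\mu^\inn(t)+a(t).
\end{equation}
Summed over commodities, the assigned outflow and inflow at node $i$ are at most
\begin{align*}
\bar\mu_i^\out&=\max_{j,k,s}R_{ij,k}(s)+\max_kR_{i,k}/r_{\min},\\
\bar\mu_i^\inn&=\max_s\sum_{j\ne i}\max_kR_{ji,k}(s)+\xi_{\max}\max_kR_{i,k}/r_{\min},
\end{align*}
where $r_{\min}=\min_cr_c$ and $\xi_{\max}=\max_c\xi_c$. Put $\bar\mu=\max_i\max\{\bar\mu_i^\out,\bar\mu_i^\inn\}$.

\subsection{Network Objective}

A policy is \emph{stabilizing} if $Q(t)/t\to0$ with probability 1. The minimum average cost $\bar h^*(\lambda)$ is the infimum of $\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\E\{h(\tau)\}$ over all stabilizing policies. The capacity region $\Lambda$ is the closure of the set of rate vectors that admit a stabilizing policy.

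\section{Wireless Computing Network Capacity Region}\label{sec:cap}

For a vector $q\ge0$ of prices, define the weights
\[
W_{ij}^c(q)=[q_i^c-q_j^c]^+,\qquad W_i^c(q)=[q_i^c-\xi_cq_i^{c^+}]^+/r_c ,
\]
with $W_i^c=0$ for final commodities. The \emph{gain} of action $x$ in channel state $s$ is
\begin{equation}\label{eq:G}
G(q,x,s)=\sum_{i,c}\Big[\theta_i^cR_{i,k_i^\pr}W_i^c(q)+\chi_i^c\sum_n\rho_{i,k_i^\tr,n}(s)\max_{j\in\Omega_{i,n}(s)}W_{ij}^c(q)\Big].
\end{equation}
For $V\ge0$, the maximum weight after state $\tilde s$ and its stationary mean are
\begin{equation}\label{eq:phi}
\phi_V(q,\tilde s)=\max_x\Big\{\sum_sP(\tilde s,s)G(q,x,s)-Vh(x)\Big\},\qquad
\Phi_V(q)=\sum_{\tilde s}\pi_{\tilde s}\phi_V(q,\tilde s).
\end{equation}
Finally, let
\[
H(\lambda)=\sup_{q\ge0}\{q\cdot\lambda-\Phi_1(q)\}.
\]
Whenever $H(\lambda)<\infty$, we have
\begin{equation}\label{eq:dual}
q\cdot\lambda-\Phi_V(q)\le VH(\lambda)\qquad\text{for all }q\ge0,\ V\ge0 .
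\end{equation}
Indeed, $\Phi_V(q)=V\Phi_1(q/V)$ for $V>0$, and the case $V=0$ follows by continuity.

\begin{thm}\label{thm:cap}
In the model of Section \ref{sec:model}, $\Lambda=\{\lambda\ge0:H(\lambda)<\infty\}$. Every $\lambda\in\Lambda$ admits a stabilizing policy, and $\bar h^*(\lambda)=H(\lambda)$.

Equivalently, $\lambda\ge0$ belongs to $\Lambda$ if and only if there are nonnegative variables $f,\alpha,\beta,\eta$ with
\begin{align}
&\sum_jf_{ji}^c+f_{\pr,i}^c+\lambda_i^c\le\sum_jf_{ij}^c+f_{i,\pr}^c\qquad\text{at every non-sink queue},\label{eq:f1}\\
&f_{\pr,i}^{c^+}=\xi_cf_{i,\pr}^c,\qquad f_{i,\pr}^c\le\frac1{r_c}\sum_k\alpha_{i,k}^\pr\beta_{i,\pr}^c(k)R_{i,k}\qquad\text{for non-final }c,\label{eq:f2}\\
&f_{ij}^c\le\sum_{s,k}y_i^c(s,k)\sum_{n:\,j\in\Omega_{i,n}(s)}\rho_{i,k,n}(s)\,\eta_{ij}^c(s,k,n),\label{eq:f3}\\
&f_{i,\pr}^{(d,M)}=f_{\pr,i}^{(d,0)}=f_{dj}^{(d,M)}=0,\label{eq:f4}
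\end{align}
where
\begin{equation}\label{eq:y}
y_i^c(s,k)=\sum_{\tilde s}\pi_{\tilde s}P(\tilde s,s)\,\alpha_{i,k}^\tr(\tilde s)\,\beta_{i,\tr}^c(\tilde s,k).
\end{equation}
Here each $\alpha$ sums to $1$ over $k$, each $\beta$ sums to at most $1$ over $c$, and each $\eta$ sums to at most $1$ over $j$. The cost $\bar h^*(\lambda)$ is the minimum, over these variables, of
\begin{equation}\label{eq:fcost}
\sum_{i,k}\alpha_{i,k}^\pr w_{i,k}^\pr+\sum_{i,k,\tilde s}\pi_{\tilde s}\,\alpha_{i,k}^\tr(\tilde s)\,w_{i,k}^\tr .
\end{equation}
\end{thm}

\begin{proof}
See Appendices \ref{app:cap} and \ref{app:suff}.
\end{proof}

The flow description is \cite[Theorem 1]{FLTM} with one substantive change. There, \eqref{eq:y} is replaced by $\pi_s\alpha_{i,k}^\tr(s)\beta_{i,\tr}^c(s,k)$, which lets a transmitter act on a state it has not yet seen. Section \ref{sec:ex} shows that this can give an unattainable cost.

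\section{Dynamic Wireless Computing Network Control Algorithm}\label{sec:alg}

We recall DWCNC from \cite{FLTM}. In slot $t$, each node $i$ evaluates the weights at $q=Q(t)$ and makes the following decisions.

\underline{Local processing decisions:} Choose $(k,c)$ to maximize $R_{i,k}W_i^c-Vw_{i,k}^\pr$. Process $c$ at rate $R_{i,k}/r_c$ if its weight is positive.\footnote{As in \cite{cloud}, a commodity of zero weight is not processed. This is automatic when $V>0$ and nonzero levels cost more than idling.}

\underline{Local wireless transmission decisions:}
\begin{enumerate}
\item Choose $(k,c)$ to maximize
\[
\sum_sP(S(t-1),s)\sum_n\rho_{i,k,n}(s)\max_{j\in\Omega_{i,n}(s)}W_{ij}^c-Vw_{i,k}^\tr ,
\]
and transmit $c$ at level $k$ for the whole slot.
\item After the feedback, hand partition $n$ to one receiver of largest weight $W_{ij}^c$ in $\Omega_{i,n}(S(t))$ if that weight is positive. Otherwise keep it. All other copies are discarded.
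\end{enumerate}

The objective in \eqref{eq:phi} has a separate term for each processor and each transmitter. For a fixed level, each term is affine in the time shares with nonnegative coefficients, so it is maximized by a single commodity. Hence DWCNC attains the maximum in \eqref{eq:phi}. Also, each flow that it assigns contributes to $Q(t)\cdot(\mu^\out(t)-\mu^\inn(t))$ exactly its term in \eqref{eq:G}. Therefore
\begin{align}
Q(t)\cdot\big(\mu^\out(t)-\mu^\inn(t)\big)&=G(Q(t),x(t),S(t)),\label{eq:alg1}\\
\E\{G(Q(t),x(t),S(t))\mid\F_t\}&=\phi_V(Q(t),S(t-1))+Vh(t).\label{eq:alg2}
\end{align}

\section{Performance Analysis}\label{sec:perf}

Let $\Pi$ be the matrix whose rows all equal $\pi$, and let $Z=(I-P+\Pi)^{-1}-\Pi$ be the deviation matrix of the channel. It sends constant vectors to zero and satisfies $(I-P)Z=I-\Pi$.\footnote{If $(I-P+\Pi)v=0$, then multiplying by $\pi$ gives $\pi v=0$, so $Pv=v$. Uniqueness of $\pi$ makes $v$ constant, hence zero. Thus the inverse exists. The two properties hold because $I-P+\Pi$ fixes constant vectors on the right and $\pi$ on the left.} Set $\kappa=0$ if the channel is i.i.d., that is, if $P=\Pi$. Otherwise set $\kappa=\max_{\tilde s}\sum_s|Z(\tilde s,s)|$. Define
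\[
B_0=\frac12\max_i\big\{(\bar\mu_i^\out)^2+(\bar\mu_i^\inn+A_{\max})^2\big\},\qquad
B=B_0+\kappa\bar\mu\,(2\bar\mu+A_{\max}).
\]

\begin{thm}\label{thm:main}
In the model of Section \ref{sec:model}, suppose that $\lambda+\epsilon\one\in\Lambda$ for some $\epsilon>0$. Then DWCNC is stabilizing and, with probability 1,
\begin{align}
\limsup_{t\to\infty}\frac1t\sum_{\tau<t}h(\tau)&\le\bar h^*(\lambda)+\frac{NB}V&&(V>0),\label{eq:cost}\\
\limsup_{t\to\infty}\frac1t\sum_{\tau<t}|Q(\tau)|&\le\frac{NB+V[\bar h^*(\lambda+\epsilon\one)-\bar h^*(\lambda)]}{\epsilon}&&(V\ge0).\label{eq:backlog}
\end{align}
Both bounds also hold with $h(\tau)$ and $|Q(\tau)|$ replaced by their expectations.
\end{thm}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

These are the two inequalities of \cite[Theorem 2]{FLTM}. The constant given there is $B_0$, with the maxima over $k$ attained at the top level. So the constants agree for i.i.d.\ channels. In all cases $B$ is independent of $V$ and $\epsilon$.

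\section{A Two-Node Example}\label{sec:ex}

This section explains the two departures from \cite{FLTM}. The proofs do not depend on it.

\subsection{Network Structure}

Take $N=2$, $M=1$ and $r_c=\xi_c=1$. Each node can process $4$ units per slot for free. It can transmit at cost $1$ or stay silent at cost $0$. Both links have rate $4$ in the \emph{good} state and rate $1$ in the \emph{bad} state, and the state flips with probability $\delta\in(0,\frac12]$ in each slot. The network starts empty, and node 1 receives $3/2$ units of commodity $(2,0)$ in every slot.

The mean link rate is $5/2$. By Theorem \ref{thm:cap}, $\lambda+\frac14\one\in\Lambda$ for every $\delta$. The constant $B_0$ does not depend on $\delta$.

\subsection{Current versus Previous Channel State}

Let $\delta=\frac12$, so that the channel is i.i.d. The formula of \cite{FLTM} allows node 1 to transmit in three quarters of the good slots and in no others, at cost $3/8$. Now put price $2/5$ on the two queues of node 1 for destination 2, and price $0$ elsewhere. Then $\Phi_1(q)=0$, so $\bar h^*(\lambda)\ge q\cdot\lambda=3/5$.

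\subsection{Dependence on Channel Memory}

Let $\delta\le\frac13$, so that $\kappa=1/(2\delta)$. Let $\ell(t)$ be the number of consecutive bad slots just before slot $t$. For $n\ge1$, the long-run fraction of slots with $\ell(t)\ge n$ is $\frac12(1-\delta)^{n-1}$. Node 1 holds at least $\ell(t)/2$ units, so the average backlog is at least $1/(4\delta)=\kappa/2$. Hence \eqref{eq:backlog} with $B_0$ in place of $B$ fails for fixed $V$ and small $\delta$. The linear dependence on $\kappa$ cannot be improved.

The cost bound with $B_0$ fails too. Transmitting with probability $3/(4-3\delta)$ after each good slot shows that $\bar h^*(\lambda)\le3/(8-6\delta)$. Under DWCNC, node 2 never holds more than $4$ units. If $\ell(t)>4(V+4)$, some queue at node 1 exceeds $V+4$, so node 1 transmits. For integer $V$, the average cost is therefore at least $\frac12(1-\delta)^{4V+16}$. As $\delta\to0$, this lower bound exceeds $3/(8-6\delta)$ by an amount tending to $1/8$, which is more than $NB_0/V$ if $V>16B_0$.

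\section{Conclusion}\label{sec:con}

The maximum weight computed by DWCNC gives both halves of its analysis. At fixed prices it bounds the cost of every stabilizing policy from below, and at prices equal to the backlogs it gives the drift. Measuring the noise against the accumulated backlog then yields the almost sure tradeoff, for finite-state Markov channels and i.i.d.\ arrivals of finite variance.

\appendices

\section{Proof of Theorem \ref{thm:cap}: Necessity and Flow Description}\label{app:cap}

All $O(\cdot)$ and $o(\cdot)$ statements hold with probability 1 as $t\to\infty$, with constants that may depend on the sample path. We use the martingale strong law in the following form \cite[Theorem 2.18]{HH}. Let $D_t$ be integrable and $\F_{t+1}$-measurable, with $\E\{D_t\mid\F_t\}=0$. Let $T_t>0$ be $\F_t$-measurable and increase to infinity. Then
\begin{equation}\label{eq:slln}
\sum_t\frac{\E\{D_t^2\mid\F_t\}}{T_t^2}<\infty\ \text{ with prob.\ 1}
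\quad\Longrightarrow\quad\sum_{\tau\le t}D_\tau=o(T_t).
\end{equation}

\subsection{Proof of Necessity}

\begin{lem}\label{lem:price}
Every stabilizing policy satisfies $\liminf_{t\to\infty}\frac1t\sum_{\tau<t}h(\tau)\ge H(\lambda)$ with probability 1.
\end{lem}

\begin{proof}
Fix $q\ge0$. Value a copy in queue $(i,c)$ at $q_i^c$ times its size. Value a piece of information at its cheapest copy, and at zero once it is delivered. Let $U(t)$ be the total value of all pieces, so that $0\le U(t)\le q\cdot Q(t)$. We claim that
\begin{equation}\label{eq:U}
U(t+1)\ge U(t)+q\cdot a(t)-G(q,x(t),S(t)).
\end{equation}

New arrivals add $q\cdot a(t)$. Subdivide the older pieces so that each is handled as a whole in slot $t$. If such a piece loses value, then its cheapest copy is a new one, made from a parent copy present at time $t$. The loss is at most the value of the parent minus that of the new copy. Charge it to the transmission or processing step that made this copy.

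Each step is charged at most once, however many receivers keep the piece. A unit of $c$ sent by node $i$ in partition $n$ is charged at most $\max_{j\in\Omega_{i,n}(S(t))}W_{ij}^c(q)$. A unit of $c$ processed at node $i$ is charged at most $r_cW_i^c(q)$. Multiplying by the capacities and summing gives \eqref{eq:G}, which proves \eqref{eq:U}.

Write $G_\tau=G(q,x(\tau),S(\tau))$. Stability gives $U(t)=o(t)$, so \eqref{eq:U} and the strong law for the arrivals give $\sum_{\tau<t}G_\tau\ge t\,q\cdot\lambda-o(t)$. The $G_\tau$ are bounded. By \eqref{eq:slln} with $T_t=t+1$, the same inequality holds for $\sum_{\tau<t}\E\{G_\tau\mid\F_\tau\}$. By \eqref{eq:phi} and the strong law for the channel,
\[
\sum_{\tau<t}h(\tau)\ge\sum_{\tau<t}\big[\E\{G_\tau\mid\F_\tau\}-\phi_1(q,S(\tau-1))\big]\ge t\,[q\cdot\lambda-\Phi_1(q)]-o(t).
\]
Apply this to a sequence of prices that approaches the supremum $H(\lambda)$.
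\end{proof}

Thus every stabilizable $\lambda$ lies in $\{H\le h_{\max}\}$. This set is closed, because $H$ is a supremum of affine functions. Together with Fatou's lemma, this gives
\begin{equation}\label{eq:nec}
H\le h_{\max}\ \text{ on }\Lambda,\qquad\bar h^*\ge H .
\end{equation}
Sufficiency comes from the drift inequality and is proved in Appendix \ref{app:suff}.

\subsection{Proof of the Flow Description}

This part is not needed for Theorem \ref{thm:main}. In the variables $f$, $\alpha$ and the products $\alpha\beta$, $y\eta$, minimizing \eqref{eq:fcost} is a linear program. The constraints other than \eqref{eq:f1} define a nonempty polytope. Attach multipliers $q\ge0$ to \eqref{eq:f1}. By linear programming duality, the value of the program, taken to be $+\infty$ when it is infeasible, is $\sup_{q\ge0}\{q\cdot\lambda-\Gamma(q)\}$. Here $\Gamma(q)$ is the maximum over the polytope of
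\[
\sum_{i,j,c}f_{ij}^c(q_i^c-q_j^c)+\sum_{i}\sum_{c\text{ non-final}}f_{i,\pr}^c(q_i^c-\xi_cq_i^{c^+})
\]
minus the cost \eqref{eq:fcost}.

Maximizing over $f$ replaces the flows by their upper bounds and the price differences by their positive parts. Maximizing over $\eta$ selects a best receiver for each partition, as in \eqref{eq:G}. Maximizing over $\alpha$ and $\beta$ selects a best action for each $\tilde s$, as in \eqref{eq:phi}. So $\Gamma=\Phi_1$, and the value of the program is $H(\lambda)$.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{The Drift Inequality}

Run DWCNC, and let $u(q,\cdot)=Z\phi_V(q,\cdot)$. This solves the Poisson equation
\begin{equation}\label{eq:poisson}
u(q,\tilde s)-\sum_sP(\tilde s,s)u(q,s)=\phi_V(q,\tilde s)-\Phi_V(q).
\end{equation}
The gain $G(q,x,s)$ is the maximum of $q\cdot(\mu^\out-\mu^\inn)$ over the single-copy flow assignments allowed by $x$ and $s$. Each entry of $\mu^\out-\mu^\inn$ is at most $\bar\mu$ in absolute value. So $G$, and hence $\phi_V$, is $\bar\mu$-Lipschitz in $q$ for the $\ell_1$ norm. Moreover, $\phi_V(q,\cdot)$ is constant if $q=0$ or $P=\Pi$, and then $u(q,\cdot)=0$. It follows that
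\begin{equation}\label{eq:lip}
|u(q,s)-u(q',s)|\le\kappa\bar\mu|q-q'|,\qquad|u(q,s)|\le\kappa\bar\mu|q| .
\end{equation}

Our Lyapunov function is
\[
L(t)=\tfrac12\|Q(t)\|^2-u(Q(t),S(t-1)).
\]
Abbreviate $Q=Q(t)$, $\tilde s=S(t-1)$ and $s=S(t)$. For $v,y,z\ge0$ we have $([v-y]^++z)^2\le v^2+y^2+z^2+2v(z-y)$. So \eqref{eq:queue}, \eqref{eq:alg1} and \eqref{eq:lip} give
\begin{align*}
\tfrac12\|Q(t+1)\|^2-\tfrac12\|Q\|^2&\le\tfrac12\sum_i\big[(\bar\mu_i^\out)^2+(\bar\mu_i^\inn+A_i(t))^2\big]+Q\cdot a(t)-G(Q,x(t),s),\\
u(Q,s)-u(Q(t+1),s)&\le\kappa\bar\mu\sum_i\big[2\bar\mu+A_i(t)\big].
\end{align*}
Let $b_t$ be the total of the two terms containing $\sum_i$. The $b_t$ are i.i.d.\ with mean at most $NB$. Adding the two lines gives $L(t+1)-L(t)\le b_t+Y_t$, where
\[
Y_t=Q\cdot a(t)-G(Q,x(t),s)+u(Q,\tilde s)-u(Q,s).
\]

In the conditional mean of $Y_t$, the terms $\phi_V(Q,\tilde s)$ from \eqref{eq:alg2} and \eqref{eq:poisson} cancel. Hence, for every $e\ge0$ with $H(\lambda+e\one)<\infty$, \eqref{eq:dual} gives
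\[
\E\{Y_t\mid\F_t\}=Q\cdot\lambda-\Phi_V(Q)-Vh(t)\le VH(\lambda+e\one)-e|Q|-Vh(t).
\]
Put $D_t=Y_t-\E\{Y_t\mid\F_t\}$. By \eqref{eq:lip}, $L(t)-L(0)\ge\frac14\|Q(t)\|^2-C_0$ for a constant $C_0$. Summing over slots, we obtain
\begin{equation}\label{eq:key}
\tfrac14\|Q(t)\|^2+V\sum_{\tau<t}h(\tau)+e\sum_{\tau<t}|Q(\tau)|
\le C_0+tVH(\lambda+e\one)+\sum_{\tau<t}b_\tau+\sum_{\tau<t}D_\tau .
\end{equation}
The strong law gives $\sum_{\tau<t}b_\tau\le tNB+o(t)$. The next lemma controls the last sum.

\begin{lem}\label{lem:noise}
Let $X_t\ge1$ be $\F_t$-measurable, with $\sup_{t\ge1}(X_t-X_{t-1})/\sqrt t<\infty$ with probability 1. Let $D_t$ be integrable and $\F_{t+1}$-measurable, with $\E\{D_t\mid\F_t\}=0$ and $\E\{D_t^2\mid\F_t\}\le CX_t^2$ for a constant $C$. Then $\sum_{\tau\le t}D_\tau=o\big(\sum_{\tau\le t}X_\tau\big)$.
\end{lem}

\begin{proof}
See Appendix \ref{app:noise}.
\end{proof}

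Take $X_t=1+|Q(t)|$. By \eqref{eq:queue}, $X_t-X_{t-1}\le N\bar\mu+|a(t-1)|$. This is $O(\sqrt t)$, because $\sum_{\tau<t}|a(\tau)|^2=O(t)$. The same bound on the increments shows that $Q(t)$ is square integrable and that $|Q(t)|=O(t)$. The conditions on $D_t$ hold because $|Y_t|\le|Q(t)|\,\big(|a(t)|+(1+2\kappa)\bar\mu\big)$. Therefore
\begin{equation}\label{eq:noise}
\sum_{\tau<t}D_\tau=o\Big(t+\sum_{\tau<t}|Q(\tau)|\Big).
\end{equation}

\subsection{Stability, and Sufficiency in Theorem \ref{thm:cap}}\label{app:suff}

Suppose only that $H(\lambda)<\infty$, and take $e=0$ in \eqref{eq:key}. Since $|Q(t)|=O(t)$, the right side is $o(t^2)$ by \eqref{eq:noise}. Hence $Q(t)/t\to0$, and DWCNC is stabilizing.

Taking expectations in \eqref{eq:key} shows that, for $V>0$, its average expected cost is at most $H(\lambda)+NB/V$. Letting $V\to\infty$ gives $\bar h^*(\lambda)\le H(\lambda)$. With \eqref{eq:nec}, this completes the proof of Theorem \ref{thm:cap}.\hfill$\square$

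\subsection{Cost and Backlog}

Now let $\lambda+\epsilon\one\in\Lambda$ with $\epsilon>0$. Then $H(\lambda)\le H(\lambda+\epsilon\one)<\infty$. So DWCNC is stabilizing, and $H=\bar h^*$ at both points. By \eqref{eq:key} with $e=\epsilon$ and by \eqref{eq:noise},
\[
\epsilon\sum_{\tau<t}|Q(\tau)|\le O(t)+o\Big(t+\sum_{\tau<t}|Q(\tau)|\Big).
\]
Thus $\sum_{\tau<t}|Q(\tau)|=O(t)$, and \eqref{eq:noise} improves to $\sum_{\tau<t}D_\tau=o(t)$. Dividing \eqref{eq:key} by $t$ gives
\[
\frac Vt\sum_{\tau<t}h(\tau)+\frac et\sum_{\tau<t}|Q(\tau)|\le NB+V\bar h^*(\lambda+e\one)+o(1),\qquad e\in\{0,\epsilon\}.
\]
The case $e=0$ is \eqref{eq:cost}. The case $e=\epsilon$, together with the lower bound on cost in Lemma \ref{lem:price}, is \eqref{eq:backlog}. For the bounds in expectation, take expectations in \eqref{eq:key} and apply Fatou's lemma to Lemma \ref{lem:price}.\hfill$\square$

\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}

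Let $T_t=X_0+\dots+X_t\ge t+1$. On almost every sample path there is a finite $K\ge0$ such that, for all $\tau\ge1$,
\[
X_\tau^2-X_{\tau-1}^2\le2X_\tau(X_\tau-X_{\tau-1})\le2K\sqrt\tau\,X_\tau .
\]
Summing gives $X_t^2\le X_0^2+2K\sqrt t\,T_t$. Hence $X_t\le K_1T_t^{3/4}$, where $K_1^2=X_0^2+2K$. Since $X_t=T_t-T_{t-1}$,
\[
\sum_{t\ge1}\frac{X_t^2}{T_t^2}\le K_1\sum_{t\ge1}\frac{T_t-T_{t-1}}{T_t^{5/4}}\le K_1\int_1^\infty y^{-5/4}\,dy<\infty .
\]
The lemma follows from \eqref{eq:slln}.\hfill$\square$

\end{document}
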